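# Recovering a Gaussian matrix model from its projection onto a Stiefel manifold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X$ be a real or complex $n\times k$ Gaussian matrix with mean $\mu$ and isotropic variance $\sigma^2$, of which only the orthonormal polar factor is observed. Suppose that $n\ge C_0k$, where $C_0$ depends only on a bound for the condition number of $\mu$. For every $\sigma$ we prove that the intrinsic mean of the observation is unique and equals the polar factor of $\mu$, that the intrinsic variance increases strictly with $\sigma$, and that the intrinsic mean and covariance determine $\mu/\sigma$. This proves a conjecture of Figueras, Persson and Viitasaari for all sufficiently tall Stiefel manifolds. A separate argument proves it for $k=n-1$.

**AMS Classification Numbers:** 62H11 (primary), 62R30, 62F10, 53C22 (secondary).

## 1. Introduction

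Many measurements record an orthonormal frame and lose all information on scale. Antenna configurations in MIMO systems are one example, and others arise in computer vision and medical imaging; see [8, 9] and the references there. Such data lie on the Stiefel manifold of $n\times k$ matrices with orthonormal columns. A natural model for them is the projected normal distribution, the law of the nearest point $\operatorname{pr}(X)$ to a Gaussian matrix $X$. The statistical problem is to recover the parameters of $X$ from the projected data.

Figueras, Persson and Viitasaari [7] solved this problem on $\mathbb S^2$ by intrinsic statistics. They showed that, for isotropic noise, the intrinsic mean of $\operatorname{pr}(X)$ is $\operatorname{pr}(\mu)$ and the intrinsic variance determines $\sigma/|\mu|$. Their Kalman filter on Stiefel manifolds assumes the corresponding two statements, which form Conjecture 2.4 of [8]. The statement about the mean is also asserted in [9, Proposition 2.2]. The argument there checks a first-order condition and compares $\mu$ with $-\mu$, which does not exclude other minimizers. The statement about the variance is left open in both papers.

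The known criteria for uniqueness of intrinsic means do not cover this model. They require support in a small ball [1], low temperature on a symmetric space [13], or a density that decreases with the distance from a point of a sphere or symmetric space [12, 2]. Here the support is the whole manifold, the noise level is arbitrary, and the manifold is in general not symmetric. No closed formula is known for its geodesic distance; see [11] for bounds.

In this article we carry out the programme of [7] for $n\ge C_0k$, at every noise level. We treat both the canonical metric used in [8, 9] and the Euclidean metric used in [7]. The mean $\mu$ need not lie on the manifold, so the unknown is the whole matrix $\mu/\sigma$, and we show that the first two intrinsic moments determine it. We also prove the conjecture for $k=n-1$. We do not settle it in the intermediate range $k+1<n<C_0k$, $k\ge2$.

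The main tool is a lower bound for the squared distance which holds on the whole manifold and is exact at a prescribed point. We construct it at every point of an operator-norm neighbourhood whose size does not depend on the dimensions. When $n\ge C_0k$, the projected normal falls in this neighbourhood with overwhelming probability, however large $\sigma$ is.

Section 2 contains the setting, the results and the estimators. The proofs are in Section 3.

## 2. Main results

### 2.1. Notation and Setting

Let $\mathbb K\in\{\mathbb R,\mathbb C\}$ and $1\le k<n$. For $\mathbb K=\mathbb R$, "Hermitian" means symmetric and "unitary" means orthogonal. We put $\langle A,B\rangle=\operatorname{Re}\operatorname{tr}A^*B$, and write $|A|$, $\|A\|$, $\|A\|_1$ for the Frobenius, operator and nuclear norms. On
$$\mathrm{St}=\{Y\in\mathbb K^{n\times k}:Y^*Y=I\}$$
a tangent vector $V$ at $Y$ has squared length
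$$|V|^2-\tfrac a2|Y^*V|^2,\qquad a\in\{0,1\}.$$
The metric is the *Euclidean* one for $a=0$ and the *canonical* one for $a=1$; see [5]. We write $\operatorname{dist}$ for the geodesic distance and $\log_qY$ for the initial velocity of a minimizing geodesic $[0,1]\to\mathrm{St}$ from $q$ to $Y$. For fixed $q$ it is unique for almost every $Y$. The nearest point of $\mathrm{St}$ to a matrix $X$ of rank $k$ is $\operatorname{pr}(X)=X(X^*X)^{-1/2}$; see [6].

Let $G$ be an $n\times k$ matrix of independent standard $\mathbb K$-valued normal variables, with $\mathbb E|G_{ij}|^2=1$. For $\mu$ of rank $k$ and $\sigma>0$ we observe
$$Y=\operatorname{pr}(\mu+\sigma G).$$
Its law depends only on $\mu/\sigma=pM$, where
$$p=\operatorname{pr}(\mu),\qquad M=(\mu^*\mu)^{1/2}/\sigma .$$
An *intrinsic mean* of $Y$ is a minimizer of $\mathcal F(q)=\mathbb E\operatorname{dist}^2(q,Y)$. For fixed $\mu$ we put $v(\sigma)=\mathcal F(p)$. This is the *intrinsic variance* when $p$ is the intrinsic mean, and the second moments of $\log_pY$ then form the *intrinsic covariance*. We use the following partial trace of the latter:
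$$\Psi(M)=\mathbb E\big[(\log_pY)^*(I-pp^*)\log_pY\big].$$
By unitary invariance it depends only on $M$. Finally, $\mathcal P_\kappa$ is the convex cone of positive definite $k\times k$ matrices with condition number at most $\kappa$, and
$$\Theta=\arctan(\sqrt n\,M^{-1}).$$

**Conjecture 2.1** ([8, Conjecture 2.4]). *Let $\mathbb K=\mathbb R$, $a=1$ and $\mu\in\mathrm{St}$. Then $Y$ has intrinsic mean $\mu$ for every $\sigma$, and $v$ is injective.*

### 2.2. Observing the Projected Normal on a Stiefel Manifold

The first two theorems hold for both fields and both metrics. The first says that expectation commutes with projection. It is proved in Section 3.2.

**Theorem 2.2.** *For every $\kappa\ge1$ there is $C_0$ such that, if $n\ge C_0k$ and $M\in\mathcal P_\kappa$, then*
$$\mathcal F(q)-\mathcal F(p)\ge\tfrac1{20}\big|(q-p)(\cos\Theta)^{1/2}\big|^2\qquad\text{for all }q\in\mathrm{St}.$$
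*In particular, $\operatorname{pr}(\mu)$ is the unique intrinsic mean of $Y$.*

The second theorem recovers the remaining parameter $M$. It is proved in Section 3.3.

**Theorem 2.3.** *For every $\kappa\ge1$ and $0<\delta<1$ there is $C_0$ such that the following hold when $n\ge C_0k$.*

1. *For $M\in\mathcal P_\kappa$ and Hermitian $V\ne0$ we have $\langle V,D\Psi(M)[V]\rangle<0$. Consequently $\Psi$ is injective on $\mathcal P_\kappa$.*
2. *If $\mu$ has condition number at most $\kappa$, then for every $\sigma>0$,*
$$v'(\sigma)>0\qquad\text{and}\qquad |v(\sigma)-\operatorname{tr}\Theta^2|\le\delta\operatorname{tr}\Theta^2 .$$

**Remark.** For $\mu\in\mathrm{St}$ we have $\operatorname{tr}\Theta^2=k\arctan^2(\sigma\sqrt n)$. Thus, on tall manifolds, the variance that is simulated in [8] and replaced by a Padé approximant in [9] has a closed form up to a relative error that is uniformly small in $\sigma$.

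Taking $\kappa=1$ gives the first case of the next theorem. The second case is proved in Section 3.4.

**Theorem 2.4.** *Conjecture 2.1 holds when $n\ge C_0k$, for an absolute constant $C_0$, and also when $k=n-1$. In both cases the intrinsic mean is unique and $v$ is strictly increasing.*

**Remark.** The proof gives a large $C_0$, which we have not computed. In particular, it does not cover the small examples with $2\le k\le n-2$ simulated in [8].

### 2.3. Convergence of the Estimators

Let $Y_1,\dots,Y_L$ be independent copies of $Y$. Let $\hat p$ minimize $L^{-1}\sum_\ell\operatorname{dist}^2(q,Y_\ell)$, let $\hat v$ be the minimum, and put
$$\hat\Psi=\frac1L\sum_{\ell=1}^L(\log_{\hat p}Y_\ell)^*(I-\hat p\hat p^*)\log_{\hat p}Y_\ell .$$

**Theorem 2.5.** *Let $n\ge C_0k$, with $C_0$ as in Theorems 2.2 and 2.3, and let $\mu$ have condition number less than $\kappa$. Almost surely, $\hat\Psi\in\Psi(\mathcal P_\kappa)$ for large $L$ and*
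$$\hat p\,\Psi^{-1}(\hat\Psi)\longrightarrow\mu/\sigma .$$
*If it is known that $\mu\in\mathrm{St}$, then $\hat\sigma=v^{-1}(\hat v)$ satisfies*
$$\sqrt L\,(\hat\sigma-\sigma)\xrightarrow{d}N\Big(0,\ \frac{\operatorname{Var}\operatorname{dist}^2(\mu,Y)}{v'(\sigma)^2}\Big).$$

## 3. Proofs

Put $E=\binom{I}{0}\in\mathrm{St}$ and $f(Y)=\operatorname{dist}^2(E,Y)$. Thus $f(Y)$ is the least energy of a curve $[0,1]\to\mathrm{St}$ from $E$ to $Y$. Every $Y$ equals $e^\Omega E$ with $\Omega$ skew-Hermitian and $\|\Omega\|\le\pi$, so $f\le\pi^2k$. The upper blocks of $Y,Y'$ are denoted by $Z=E^*Y$ and $Z'=E^*Y'$. A subscript $2$ denotes the lower block.

### 3.1. A Global Lower Bound for the Squared Distance

For a skew-Hermitian $A$ and a Hermitian $H$, both $k\times k$, put $H_\tau=e^{\tau A}He^{-\tau A}$ and consider
$$\ddot X(\tau)=-X(\tau)H_\tau .\tag{3.1}$$
This is the Euclidean geodesic equation of [5], with its Lagrange multiplier prescribed. Let $J_0,J_1$ be the $k\times k$ solutions with initial data $(I,0)$ and $(0,I)$. Put $U_1=J_0+AJ_1$ and $\Sigma=H-A^*A$. Then
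$$U_1^*U_1+J_1^*\Sigma J_1=I,\quad U_1^*\dot U_1+J_1^*\Sigma\dot J_1=A,\quad \dot U_1^*\dot U_1+\dot J_1^*\Sigma\dot J_1=H_\tau .\tag{3.2}$$
Indeed, the triple of left sides and the triple of right sides agree at $\tau=0$, and both solve the linear system
$$\dot P_0=P_1+P_1^*,\qquad \dot P_1=P_2-P_0H_\tau,\qquad \dot P_2=-H_\tau P_1-P_1^*H_\tau .$$
When $J_1(1)$ is invertible, put
$$\Lambda_0=(J_1(1)^*)^{-1},\qquad K=J_1(1)^{-1}\dot J_1(1).$$
The first lemma is an instance of the classical sufficiency argument with Lagrange multipliers.

**Lemma 3.1.** *Suppose that $\Sigma=B^*B$ with $B\in\mathbb K^{(n-k)\times k}$, that $\|H\|<\pi^2$, and that $J_1(1)$ is invertible. The case $n=k$, $\Sigma=0$ is allowed. Then $U=\binom{U_1}{BJ_1}$ is a curve in $\mathrm{St}$ with $|\dot U|^2=\operatorname{tr}H$, the matrix $K$ is Hermitian, and*
$$\Lambda_0^*U_1(1)=K+A.\tag{3.3}$$
*Every smooth curve $X$ in $\mathrm{St}$ with $X(0)=E$ satisfies*
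$$\int_0^1|\dot X|^2\ge\operatorname{tr}H-2\langle\Lambda_0,E^*X(1)-U_1(1)\rangle .\tag{3.4}$$

*Proof.* The claims about $U$ follow from (3.2). The Wronskians of (3.1) are constant, so $\dot J_1J_1^*=J_1\dot J_1^*$ and $\dot J_0J_1^*-J_0\dot J_1^*=-I$. Hence $K$ is Hermitian and $\dot J_0(1)-J_0(1)K=-\Lambda_0$. The solution of (3.1) with the same endpoints as $X$ is
$$X^\circ=EJ_0+(X(1)-EJ_0(1))\Lambda_0^*J_1,$$
and it satisfies $\dot X^\circ(1)=X(1)K-E\Lambda_0$. For $X=U$ we have $X^\circ=U$, so $A=U(1)^*\dot U(1)=K-U_1(1)^*\Lambda_0$. Taking adjoints gives (3.3).

Let $Q(X)=\int_0^1\big(|\dot X|^2-\langle X,XH_\tau\rangle\big)$. Integration by parts and Wirtinger's inequality give $Q(X)-Q(X^\circ)=Q(X-X^\circ)\ge0$. Since $X(1)^*X(1)=I$,
$$Q(X^\circ)=\langle X^\circ,\dot X^\circ\rangle\big|_0^1=\operatorname{tr}K+\langle\Lambda_0,J_0(1)\rangle-2\langle\Lambda_0,E^*X(1)\rangle .$$
For a curve in $\mathrm{St}$ we have $Q(X)=\int|\dot X|^2-\operatorname{tr}H$. In particular $Q(U)=0$, and subtracting the displayed formula for $U$ gives (3.4). ∎

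We need estimates that are uniform in $k$. Call a $C^2$ map $\varphi$ of one or several $k\times k$ matrices *tame* if
$$\|\varphi\|\le C,\qquad \|D\varphi[V]\|_\bullet\le C\|V\|_\bullet,\qquad \|D^2\varphi[V,V']\|_\bullet\le C\|V\|_\bullet\|V'\|$$
for both $\|\cdot\|_\bullet=\|\cdot\|$ and $\|\cdot\|_\bullet=|\cdot|$, with $C$ independent of $k$. We use three elementary facts.

* Sums, products and compositions of tame maps are tame. So is inversion on matrices with bounded inverse, and so are everywhere absolutely convergent noncommutative power series on bounded sets.
* The square root is tame on Hermitian matrices with spectrum in $[1/C,C]$. Indeed, its derivative at $S^2$ is the inverse of $\mathcal L_S(V)=SV+VS$, and
$$\mathcal L_S^{-1}(V)=\int_0^\infty e^{-xS}Ve^{-xS}\,dx$$
is bounded in all three norms.
* If $\phi$ is smooth near a compact square containing the points $(x_i,x_j)$, then entrywise multiplication by $\phi(x_i,x_j)$ is bounded in both norms, uniformly in $k$. To see this, extend $\phi$ to a smooth periodic function and expand it in a Fourier series.

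Let $\Theta=\operatorname{diag}(\theta_i)$ with $0\le\theta_i<\pi/2$, and put $c_i=\cos\theta_i$ and $\lambda_i=\theta_i/\sin\theta_i$. Then $1\le\lambda_i\le\pi/2$ and $0<\lambda_ic_i\le1$.

**Lemma 3.2.** *There is an absolute $\varepsilon_1>0$ such that on the ball $\|Z-\cos\Theta\|\le\varepsilon_1$ there are tame maps $A(Z)$ and $\Lambda(Z)$, with absolute constants, having the following properties.*

1. *They commute with conjugation by diagonal sign matrices and with entrywise complex conjugation. For Hermitian $\Theta'$ sufficiently near $\Theta$, we have $A(\cos\Theta')=0$ and $\Lambda(\cos\Theta')=\Theta'/\sin\Theta'$.*
2. *If the upper block $Z$ of $Y\in\mathrm{St}$ lies in the ball, then $\binom{(1+a)A}{B}$, with $B=Y_2\Lambda^*$, is the initial velocity of a minimizing geodesic from $E$ to $Y$. Moreover, $f(Y)=|B|^2+(1+a)|A|^2$.*
3. *For such $Y$ and for every $Y'\in\mathrm{St}$,*
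$$f(Y')\ge f(Y)-2\langle\Lambda,Z'-Z\rangle-\frac9{10}\sum_i\frac{\lambda_i}{c_i}|(Z'-Z)e_i|^2 .\tag{3.5}$$

*Proof.* **Construction of the maps.** Let $\Phi(A,H)=U_1(1)e^{aA}$. By Picard iteration, $\Phi$, $J_1(1)$ and $\dot J_1(1)$ are everywhere absolutely convergent power series in $A,H$, with real coefficients independent of $k$. Also $\Phi(0,H)=\cos\sqrt H$.

The function $V=U_1e^{\tau A}$ solves
$$\ddot V=2\dot VA-V(H+A^2),\qquad V(0)=I,\quad \dot V(0)=2A .$$
Its linearization at $(0,\Theta^2)$ in the direction $A'$ therefore has entries
$$2A'_{ij}\,\frac{\theta_i\sin\tau\theta_i-\theta_j\sin\tau\theta_j}{\theta_i^2-\theta_j^2},$$
interpreted as a limit when $\theta_i=\theta_j$. Since $\Phi=V(1)e^{(a-1)A}$, we obtain
$$D\Phi(0,\Theta^2)[A',H']_{ij}=\big(\phi_{ij}-(1-a)c_i\big)A'_{ij}-\psi_{ij}H'_{ij}.$$
Here $\phi_{ij}$ and $\psi_{ij}$ are the averages, over $x$ between $\theta_i^2$ and $\theta_j^2$, of
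$$\frac{\sin\sqrt x}{\sqrt x}+\cos\sqrt x\qquad\text{and}\qquad\frac{\sin\sqrt x}{2\sqrt x}.$$
The skew-Hermitian part of $D\Phi[A',H']$ is the entrywise product of $A'$ with
$$\phi_{ij}-\tfrac{1-a}2(c_i+c_j)\ge\tfrac2\pi+\min(c_i,c_j)-\tfrac12(c_i+c_j)\ge\tfrac2\pi-\tfrac12>0,$$
and $\psi_{ij}\ge1/\pi$. Solving first for $A'$ and then for $H'$ shows that $D\Phi(0,\Theta^2)^{-1}$ is bounded in both norms by an absolute constant.

The contraction principle in the operator norm now gives a unique local inverse $Z\mapsto(A,H)$ of $\Phi$ on a ball of absolute radius. Differentiating $\Phi(A,H)=Z$ twice shows that it is tame. Put
$$R_0=e^{aA},\qquad\Lambda=\Lambda_0R_0 .$$
For small $\varepsilon_1$ we have $\|H\|<\pi^2$ and, up to $O(\varepsilon_1)$ in operator norm,
$$R_0=I,\qquad\Lambda_0=\operatorname{diag}(\lambda_i),\qquad K=\operatorname{diag}(\lambda_ic_i).\tag{3.6}$$
Property 1 follows from uniqueness of the local inverse.

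**An upper bound for $f(Y)$.** Put $B=Y_2\Lambda^*$, so that $BJ_1(1)=Y_2R_0^*$ and $U_1(1)=ZR_0^*$. Comparing $Y^*Y=I$ with the first identity of (3.2) gives $B^*B=\Sigma$. So Lemma 3.1 applies, and $\gamma(\tau)=U(\tau)e^{a\tau A}$ joins $E$ to $Y$ with the initial velocity stated in property 2.

For a tangent vector $V$ at any $q\in\mathrm{St}$ and a skew-Hermitian $\eta$,
$$|V-q\eta|^2+|\eta|^2=|V|^2-\tfrac12|q^*V|^2+2\big|\eta-\tfrac12q^*V\big|^2 .\tag{3.7}$$
This expresses the canonical metric as a Cheeger deformation [3] of the Euclidean one. Taking $\eta=A$ when $a=1$, we see that in both cases $\gamma$ has energy at most
$$f_0=\operatorname{tr}H+a|A|^2=|B|^2+(1+a)|A|^2 .$$
It now suffices to prove (3.5) with $f_0$ in place of $f(Y)$. Indeed, the choice $Y'=Y$ then gives $f(Y)=f_0$ and shows that $\gamma$ is minimizing.

**The lower bound.** For $a=0$ it follows from (3.4). Let $a=1$, and let $\zeta$ be a minimizing geodesic from $E$ to $Y'$. Define the unitary curve $R$ by $R(0)=I$ and $R^*\dot R=\frac12\zeta^*\dot\zeta$, and put $X=\zeta R^*$. By (3.7),
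$$f(Y')=\int_0^1|\dot X|^2+\int_0^1|\dot R|^2 .$$
We bound the first integral by (3.4). For the second we use Lemma 3.1 with $n=k$ and the pair $(A,A^*A)$, whose curve is $e^{\tau A}$. Denote its matrices by $\Lambda_0',K'$. Then $\Lambda_0'$ is Hermitian and commutes with $A$, we have $K'=I+O(\varepsilon_1)$, and (3.3) gives $\Lambda_0'R_0^*=K'-A$. Thus
$$f(Y')\ge f_0-2\operatorname{Re}\operatorname{tr}\big[\Lambda_0^*(Z'R(1)^*-ZR_0^*)+\Lambda_0'(R(1)^*-R_0^*)\big].$$
Write $R(1)^*=R_0^*(I-\Xi)$. Unitarity gives $\Xi+\Xi^*=\Xi\Xi^*=\Xi^*\Xi$. Since $\Lambda_0^*ZR_0^*=K+A$, the terms containing $A\Xi$ cancel, and
$$f(Y')\ge f_0-2\langle\Lambda,Z'-Z\rangle+\operatorname{tr}\big[(K+K')\Xi\Xi^*\big]+2\operatorname{Re}\operatorname{tr}\big[R_0^*\Xi\Lambda_0^*(Z'-Z)\big].\tag{3.8}$$

Put $w_{ij}=|\Xi_{ij}|^2$ and $x_i=c_i/\lambda_i\in(0,1]$. By (3.6), the third term of (3.8) equals
$$\sum_{i,j}(1+\lambda_ic_i)w_{ij}+O(\varepsilon_1)|\Xi|^2 .$$
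By Young's inequality and (3.6), the fourth term is at least
$$-\frac9{10}\sum_i\frac{|(Z'-Z)e_i|^2}{x_i}-\frac{10}9\sum_{i,j}x_i\lambda_j^2w_{ij}-O(\varepsilon_1)|\Xi|^2 .$$
Because $\Xi$ is normal, the $i$th row and column sums of $(w_{ij})$ agree. Hence $\sum(\lambda_j^2-\lambda_i^2)w_{ij}=0$. As $\frac12(\pi^2/4-1)<\frac34$, it follows that
$$\sum_{i,j}x_i\lambda_j^2w_{ij}=\sum_{i,j}\Big[\lambda_ic_i+(x_i-\tfrac12)(\lambda_j^2-\lambda_i^2)\Big]w_{ij}\le\sum_{i,j}\big(\lambda_ic_i+\tfrac34\big)w_{ij}.$$
Finally, $\frac{10}9(y+\frac34)\le1+y-\frac1{18}$ for $y\le1$. The surplus $\frac1{18}|\Xi|^2$ absorbs the errors when $\varepsilon_1$ is small, which proves (3.5). ∎

### 3.2. Proof of Theorem 2.2

From now on, $C$ and the constants in $O(\cdot)$ depend only on $\kappa$. We first fix a small $\varepsilon>0$ depending on $\kappa$ (and on $\delta$ in Section 3.3), and then a large $C_0\ge\varepsilon^{-2}$.

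Left and right multiplication by unitary matrices are isometries of $\mathrm{St}$ that commute with $\operatorname{pr}$. So we may assume that $M$ is diagonal. Rescale by putting
$$m=n+\|M\|^2,\quad N=\frac G{\sqrt m},\quad T=\frac M{\sqrt m},\quad s^2=\frac nm,\quad P=(T^2+s^2I)^{1/2},\quad t=\|T\|.$$
Then $\kappa^{-1}I\preceq P\preceq I$, $\cos\Theta=TP^{-1}$, $t\le1$, and $t/\kappa\le c_i\le\kappa t$. Let
$$r=r(N)=\|E^*N\|+\|N^*N-s^2I\| .$$
We use the standard bounds [15, Theorems 4.4.5 and 4.6.1, and the proof of the latter]: for $x\ge0$, with probability at least $1-4e^{-x^2}$,
$$\|E^*G\|\le C(\sqrt k+x),\qquad\|G^*G-nI\|\le C\big(\sqrt n(\sqrt k+x)+(\sqrt k+x)^2\big).$$
The complex case follows from the real one by separating real and imaginary parts. For large $C_0$ these bounds give
$$\mathbb P(r>\varepsilon)\le4e^{-\varepsilon^2m/C}\le\varepsilon,\qquad\mathbb Er^2\le C\varepsilon^2s^2,\qquad\mathbb E\|N_2^*N_2-s^2I\|\le C\varepsilon s^2 .\tag{3.9}$$

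Let $\mathcal G$ be the finite group generated by entrywise conjugation and the maps $X\mapsto\operatorname{diag}(O,\pm I)XO$, where $O$ is a diagonal sign matrix. It fixes $ET$, commutes with $\operatorname{pr}$, and preserves $f$, $r$ and the law of $N$. Its fixed vectors are the real combinations of the matrices $E_i=Ee_ie_i^*$. If $E+\Delta\in\mathrm{St}$, then $\langle E_i,\Delta\rangle=-\frac12|\Delta e_i|^2$. Hence, for such $\Delta$, every $\mathcal G$-invariant real linear functional $\alpha$ satisfies
$$\alpha(\Delta)=-\frac12\sum_i\alpha(E_i)|\Delta e_i|^2 .\tag{3.10}$$

The next lemma handles the rare event on which Lemma 3.2 does not apply.

**Lemma 3.3.** *There is a $\mathcal G$-invariant function $\chi:\mathbb K^{n\times k}\to[0,1]$, equal to $1$ where $r\le\varepsilon$ and to $0$ where $r\ge3\varepsilon$, with the following property. If $h$ is measurable on $\mathrm{St}$ and $|h|\le\pi^2k$, then*
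$$b_h(F)=\mathbb E\big[(1-\chi(N))\,h(\operatorname{pr}(F+N))\big]$$
*is $C^2$, and its first and second derivatives in any direction $V$ with $|V|=1$ are at most $\varepsilon/m$ in absolute value.*

*Proof.* Convolve the indicator of $\{r\le2\varepsilon\}$ three times with the uniform density on the Frobenius ball of radius $\varepsilon/18$. If $r(N)\le2\varepsilon$ and $|V|\le\varepsilon/6$, then $|r(N+V)-r(N)|\le5\varepsilon/6$. So the resulting $C^2$ function $\chi$ has the stated values.

A unit directional derivative of the uniform density on a ball of radius $\rho$ in $\mathbb R^d$ is a measure of total variation at most $d/\rho$. Here $d\le2m^2$, so the first two derivatives of $\chi$ are bounded by $Cm^4/\varepsilon^2$.

Let $\varphi$ be the density of $N$ and put $\psi=(1-\chi)\varphi$. Then $b_h(F)=\int h(\operatorname{pr}x)\psi(x-F)\,dx$, and for $|V|=1$,
$$|\partial_V\psi|+|\partial_V^2\psi|\le C\varepsilon^{-2}m^4\big(1+m\langle V,x\rangle^2\big)\varphi\,\mathbf 1_{\{r>\varepsilon\}} .$$
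By Cauchy–Schwarz and (3.9), the derivatives of $b_h$ are at most $C\varepsilon^{-2}m^5e^{-\varepsilon^2m/C}$. This is below $\varepsilon/m$ for large $C_0$, because $m\ge n\ge C_0$. ∎

*Proof of Theorem 2.2.* Given $q$, choose a unitary $g$ with $gq=E$ and put $\Delta=g(p-q)$. Then $E+\Delta\in\mathrm{St}$. Consider the polar decompositions
$$X=ET+N=YS,\qquad X'=X+\Delta T=Y'S',$$
with the same noise in both. By invariance, $\mathcal F(q)-\mathcal F(p)=\mathbb E[f(Y')-f(Y)]$.

The part of this expectation weighted by $1-\chi$ is $b_f(ET+\Delta T)-b_f(ET)$. The functional $\Delta\mapsto Db_f(ET)[\Delta T]$ is $\mathcal G$-invariant. By Taylor's formula, Lemma 3.3 and (3.10), this part is $O(\varepsilon)t|\Delta|^2$.

Where $\chi\ne0$, we have in operator norm
$$S=P+O(\varepsilon),\qquad Z=\cos\Theta+O(\varepsilon),\qquad\Lambda=\operatorname{diag}(\lambda_i)+O(\varepsilon).$$
In particular (3.5) applies. Since $(E+\Delta)^*(E+\Delta)=I$,
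$$S'^2-S^2=D(\Delta):=T\Delta^*N+N^*\Delta T .$$
Writing $D=D(\Delta)$, we have
$$\mathbb E|D|^2\le4t^2|\Delta|^2k/m\le4\varepsilon^2t^2|\Delta|^2 .\tag{3.11}$$
Put $W=S'-S$. Then $S'W+WS=D$, and pairing with $W$ gives $|W|\le C|D|$. Also $\mathcal L_SW=D-W^2$. The upper blocks of $X$ and $X'$ give
$$Z'-Z=(E^*\Delta T-Z'W)S^{-1}.\tag{3.12}$$
As $\|Z'\|\le1$, it follows that $|Z'-Z-E^*\Delta\cos\Theta|\le C(\varepsilon t|\Delta|+|D|)$. Together with (3.11) and $\lambda_i/c_i\le C/t$, this yields
$$\mathbb E\,\chi\sum_i\frac{\lambda_i}{c_i}|(Z'-Z)e_i|^2\le\sum_i\lambda_ic_i|\Delta e_i|^2+C\varepsilon t|\Delta|^2 .\tag{3.13}$$

For the linear term of (3.5), split (3.12) as $Z'-Z=\ell(\Delta)+\rho$, where
$$\ell(\Delta)=\big[E^*\Delta T-Z\mathcal L_S^{-1}D(\Delta)\big]S^{-1},\qquad\rho=\big[Z\mathcal L_S^{-1}(W^2)-(Z'-Z)W\big]S^{-1}.$$
We have $\|\rho\|_1\le C(|D|^2+t|\Delta||D|)$, so $\mathbb E\,\chi|\langle\Lambda,\rho\rangle|\le C\varepsilon t|\Delta|^2$.

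The formula for $\ell$ defines a real linear map on all of $\mathbb K^{n\times k}$. By Lemma 3.2(1), the functional $\alpha(\Delta)=\mathbb E\,\chi\langle\Lambda,\ell(\Delta)\rangle$ is $\mathcal G$-invariant. Since $\|D(E_i)\|_1\le2t\|E^*N\|$, we have $\|\ell(E_i)-c_ie_ie_i^*\|_1\le C\varepsilon t$ where $\chi\neq0$. Hence $\alpha(E_i)=\lambda_ic_i+O(\varepsilon t)$, and (3.10) gives
$$-2\,\mathbb E\,\chi\langle\Lambda,Z'-Z\rangle=\sum_i\lambda_ic_i|\Delta e_i|^2+O(\varepsilon)t|\Delta|^2 .\tag{3.14}$$

Combining (3.5), (3.13), (3.14) and the estimate for the part weighted by $1-\chi$, we get
$$\mathcal F(q)-\mathcal F(p)\ge\frac1{10}\sum_i\lambda_ic_i|\Delta e_i|^2-C\varepsilon t|\Delta|^2 .$$
Since $\lambda_i\ge1$ and $c_i\ge t/\kappa$, the right side is at least $\frac1{20}\sum_ic_i|\Delta e_i|^2$ for small $\varepsilon$. ∎

### 3.3. Proof of Theorem 2.3

Keep the notation of Section 3.2 and take $p=E$. The functions $\Psi$ and $v$ are smooth, since they are obtained from Gaussian convolutions of bounded functions. We hold $m$, $N$ and $\chi$ fixed and vary $T$ in a Hermitian direction $V$. A dot denotes this derivative.

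Let $B$ be the lower block of $\log_EY$, so that $\Psi=\mathbb E\,B^*B$. Where $\chi\neq0$, Lemma 3.2(2) gives almost surely
$$B=N_2J,\qquad J=S^{-1}\Lambda^* .$$
Here
$$S=(T^2+TE^*N+N^*ET+N^*N)^{1/2},\qquad Z=(T+E^*N)S^{-1},$$
so $J$ and $A$ are tame functions of the triple $(T,E^*N,N^*N)$. At triples $(T,0,s^2I)$, Lemma 3.2(1) gives $A=0$ and $J=\bar J:=s^{-1}\arctan(sT^{-1})$. Tameness therefore yields
$$\|J-\bar J\|+\|A\|\le Cr,\qquad|\dot J-\dot{\bar J}|+|\dot A|\le Cr|V| .\tag{3.15}$$
Put $g(x)=\arctan^2(s/x)$, so that $s^2\bar J^2=g(T)=\Theta^2$. By (3.15), the derivative of $B^*B=J^*N_2^*N_2J$ differs from $Dg(T)[V]$ in Frobenius norm by at most
$$C\big(s^2r+\|N_2^*N_2-s^2I\|\big)|V| .$$
Also $|Dg(T)[V]|\le Cs^2|V|$. For the part weighted by $1-\chi$, apply Lemma 3.3 to $h=\langle V',B^*B\rangle$ with $|V'|=1$, noting that $|B|^2\le f$ and $1/m\le s^2$. With (3.9) we obtain
$$\big|\dot\Psi-Dg(T)[V]\big|\le C\varepsilon s^2|V| .\tag{3.16}$$

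For $x$ between two eigenvalues $t_i$ of $T$ we have $x^2+s^2\le1$, and so
$$-g'(x)=\frac{2s\arctan(s/x)}{x^2+s^2}\ge2s^2 .\tag{3.17}$$
The map $Dg(T)$ multiplies $V_{ij}$ by the divided difference of $g$ at $t_i,t_j$. Hence
$$\langle V,\dot\Psi\rangle\le-(2-C\varepsilon)s^2|V|^2<0 .$$
This holds at every point of $\mathcal P_\kappa$, by unitary equivariance. Integrating along a segment in this convex cone gives $\langle M-M',\Psi(M)-\Psi(M')\rangle<0$ for $M\ne M'$, which proves part 1.

For part 2, the operator $\sigma\,d/d\sigma$ corresponds to $V=-T$, and $|V|\le t\sqrt k$. Where $\chi\ne0$ we have $f=|B|^2+(1+a)|A|^2$. The derivative of $v$ thus has three parts.

* By the estimates leading to (3.16), the derivative of $\mathbb E\,\chi|B|^2$ is $\operatorname{tr}Dg(T)[V]+O(\varepsilon)s^2kt$.
* By (3.15) and (3.9), the derivative of $\mathbb E\,\chi|A|^2$ is at most $Ckt\,\mathbb Er^2\le C\varepsilon s^2kt$ in absolute value.
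* By Lemma 3.3, the derivative of $b_f(ET)$ is $O(\varepsilon)s^2kt$.

By (3.17), $\operatorname{tr}Dg(T)[V]=-\sum_it_ig'(t_i)\ge2s^2kt/\kappa$. Therefore, uniformly in $\sigma$,
$$v'(\sigma)=(1+O(\varepsilon))\,\frac d{d\sigma}\operatorname{tr}\Theta^2>0 .$$
Both $v$ and $\operatorname{tr}\Theta^2$ tend to $0$ as $\sigma\to0$, so integration finishes the proof. ∎

### 3.4. Proof of Theorem 2.4

Only the case $\mathbb K=\mathbb R$, $a=1$, $k=n-1$ remains. We write $dY$ for the uniform distribution on $\mathrm{St}$.

**Lemma 3.4.** *If $F\in\mathbb R^{n\times(n-1)}$ has full rank, then $\operatorname{pr}(F)$ is the unique minimizer of*
$$\mathcal F_F(q)=\int\operatorname{dist}^2(q,Y)\,e^{\langle F,Y\rangle}\,dY .$$

*Proof.* Completing the last column identifies $\mathrm{St}$ with $SO(n)$, equipped with the bi-invariant metric $\frac12|\dot Q|^2$. Pad $F$ with a zero column and put $h(Q)=\langle F,Q\rangle$. Then $\nabla h(q)=(Fq^T-qF^T)q$. The function $\mathcal F_F$ is $C^1$ and can be differentiated under the integral, because the squared distance is Lipschitz and cut loci are null sets.

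We claim that the derivative of $\mathcal F_F$ along $\nabla h$ is negative wherever $\nabla h\neq0$. By left translation, which replaces $F$ by $q^TF$, it suffices to prove this at $q=I$ for an arbitrary square $F$. There the derivative equals
$$-2\int\langle\log Q,F\rangle e^{h(Q)}\,dQ .$$
For almost every $Q$ we have $\log Q=\sum_j\vartheta_j\Omega_j$, where $0<\vartheta_1<\dots<\vartheta_{\lfloor n/2\rfloor}<\pi$ and the $\Omega_j$ generate unit-speed rotations of mutually orthogonal planes.

Let $Q^j$ be obtained from $Q$ by changing the sign of $\Omega_j$. The involution $Q\mapsto Q^j$ preserves Haar measure. Indeed, $Q$ is distributed as $OQ_\vartheta O^T$, with $Q_\vartheta$ a standard block rotation and $O$ independent and uniform on $O(n)$, and the involution multiplies $O$ on the right by a fixed reflection. Since $h(Q)-h(Q^j)=2\sin\vartheta_j\langle\Omega_j,F\rangle$, we get
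$$\int\vartheta_j\langle\Omega_j,F\rangle e^{h(Q)}dQ=\int\frac{\vartheta_j}{4\sin\vartheta_j}\big(h(Q)-h(Q^j)\big)\big(e^{h(Q)}-e^{h(Q^j)}\big)\,dQ .$$
This is positive unless $\langle\Omega_j,F\rangle=0$ almost everywhere, that is, unless $F=F^T$. The claim follows.

Return to $n\times(n-1)$ matrices. By the claim, a minimizer $q$ satisfies $Fq^T=qF^T$. So $F=qH$ with $H$ symmetric and invertible. Suppose that $Hx=-\beta x$ for a unit vector $x$ and some $\beta>0$. Put $y=qx$, let $w$ be a unit vector orthogonal to the columns of $q$, and set
$$q(\phi)=q+\big((\cos\phi-1)y+\sin\phi\,w\big)x^T .$$
A direct computation gives $\nabla h(q(\phi))=\beta\sin\phi\;q'(\phi)$. By the claim, $\mathcal F_F(q(\phi))$ strictly decreases on $[0,\pi]$, contradicting minimality. Thus $H$ is positive definite and $q=\operatorname{pr}(F)$. ∎

In the polar decomposition $G=\operatorname{pr}(G)S$, the first factor is uniform and independent of $S$. The Gaussian shift formula therefore gives, for $\mu\in\mathrm{St}$,
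$$\mathcal F(q)=e^{-k/(2\sigma^2)}\,\mathbb E\,\mathcal F_{\mu S/\sigma}(q).$$
Since $\operatorname{pr}(\mu S/\sigma)=\mu$, Lemma 3.4 shows that $\mu$ is the unique intrinsic mean.

For the variance we use the familiar principle that added noise cannot lower a Bayes risk. Take $\mu$ uniform on $\mathrm{St}$, which does not change $v$. For $\sigma'>\sigma$ put
$$X=\mu+\sigma G,\qquad X'=X+\sqrt{\sigma'^2-\sigma^2}\,G',$$
where $G'$ is a copy of $G$ and $\mu,G,G'$ are independent. Given $X$ and $G'$, the density of $\mu$ is proportional to $e^{\langle X,\mu\rangle/\sigma^2}$. By Lemma 3.4, $\operatorname{pr}(X)$ is the unique minimizer in $q$ of the conditional expectation of $\operatorname{dist}^2(q,\mu)$. Almost surely $\operatorname{pr}(X')\ne\operatorname{pr}(X)$, so
$$v(\sigma')=\mathbb E\operatorname{dist}^2(\operatorname{pr}(X'),\mu)>\mathbb E\operatorname{dist}^2(\operatorname{pr}(X),\mu)=v(\sigma).\qquad∎$$

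### 3.5. Proof of Theorem 2.5

The functions $\operatorname{dist}^2(q,\cdot)$ are uniformly Lipschitz in the compact, finite-dimensional parameter $q$. They therefore form a Glivenko–Cantelli and Donsker class [14, Example 19.7]. By Theorem 2.2, $\hat p\to p$ almost surely.

The summand in $\hat\Psi$ is a bounded function of the base point and the observation. It is continuous at $(p,Y)$ for almost every $Y$. Its oscillation over base points in a ball about $p$ thus has expectation tending to zero with the radius. The strong law, applied to the summand at $p$ and to these oscillations, gives $\hat\Psi\to\Psi(M)$ almost surely. By Theorem 2.3, $\Psi$ is injective on $\mathcal P_\kappa$ and is a local diffeomorphism at the interior point $M$. This proves the first assertion.

The limit law of $\hat v$ is the usual one for Fréchet variances; compare [4]. Let $\mathbb G_L(q)$ be the empirical process of $\operatorname{dist}^2(q,\cdot)$. Minimality of $p$ and of $\hat p$ gives
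$$\mathbb G_L(\hat p)\le\sqrt L\,(\hat v-v(\sigma))\le\mathbb G_L(p).$$
By asymptotic equicontinuity the two bounds differ by $o_{\mathbb P}(1)$. Hence $\sqrt L(\hat v-v(\sigma))$ converges in law to $N(0,\operatorname{Var}\operatorname{dist}^2(\mu,Y))$. Since $v'(\sigma)>0$, the delta method gives the second assertion. ∎
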